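\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tw}{\mathrm{tw}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Recovering a shortest path repeatedly in DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust shortest path problem with interval costs when the path may be modified in each of arbitrarily many stages, and the recovery parameter~$k$ bounds the total number of new arcs. Unlike the two-stage problem, this one is strongly NP-hard in DAGs, even in layered ones. Nevertheless, in every DAG one can find in polynomial time a solution that uses at most $2k$ new arcs and costs no more than the optimum for~$k$. For fixed $\varepsilon>0$, the bound $2k$ can be lowered to $(1+\varepsilon)k$, in polynomial time for layered DAGs and in quasi-polynomial time for all DAGs. An acyclic instance of size~$N$ can be solved exactly in $N^{O(\sqrt{k})}$ time, and the order of this exponent is optimal under the Exponential Time Hypothesis. Arc series-parallel multidigraphs admit an exact polynomial algorithm.
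\end{abstract}

\section{Introduction}

Let $G=(V,A)$, $|V|=n$, be a multidigraph with two distinct nodes $s$ and $t$, and let $\Phi$ denote the set of its simple $s$-$t$ paths, viewed as sets of arcs. The \emph{arc inclusion neighborhood} of $X\in\Phi$ is $\Phi(X,k)=\{Y\in\Phi: |Y\setminus X|\le k\}$. In the \emph{recoverable robust shortest path problem}~\cite{B12}, a path~$X$ is chosen under known costs. Once the uncertain costs are revealed, it is replaced with a path from $\Phi(X,k)$. Jackiewicz, Kasperski and Zieli\'nski~\cite{JKZ23} proved that, for interval costs, this problem is polynomially solvable in acyclic multidigraphs (DAGs).

A route that stays in use for a long time may need more than one repair. We ask how much of this tractability remains when the $k$ new arcs may be spread over $T\ge1$ recovery stages, where $T$ is a part of the input.

The costs $C_e$, $e\in A$, of stage~$0$ are known. In stage $\tau=1,\dots,T$, a scenario $S_\tau=(c^{S_\tau}_e)_{e\in A}$ from the set $\mathbb{U}_\tau=\prod_{e\in A}[\hat c^\tau_e,\hat c^\tau_e+\Delta^\tau_e]$ is revealed. We then choose $X_\tau\in\Phi(X_{\tau-1},k_\tau)$, where $k_\tau=k-\sum_{0<j<\tau}|X_j\setminus X_{j-1}|$ is the unspent part of the recovery parameter. Writing $c(X)=\sum_{e\in X}c_e$, we obtain the \emph{multistage recoverable robust} problem
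\begin{equation}
\min_{X_0}\Big(C(X_0)+\max_{S_1}\min_{X_1}\Big(c^{S_1}(X_1)+\dots+\max_{S_T}\min_{X_T}c^{S_T}(X_T)\Big)\Big).
\label{rob}
\end{equation}
The case $T=1$ is the problem of~\cite{JKZ23}. For $k=0$ we get an ordinary shortest path problem, so we take $k\ge1$. We write $N=|A|(T+1)$ and count each addition or comparison of costs as one step.

\section{Multistage recoverable (robust) shortest path problem}

As in the two-stage case~\cite{B12}, the uncertainty can be eliminated. Put $c^0_e=C_e$ and $c^\tau_e=\hat c^\tau_e+\Delta^\tau_e$. The adversary can always select these upper bounds, and paths fixed in advance cost no more under any other scenarios. Hence (\ref{rob}) is equivalent to
\begin{equation}
\textsc{Multi Rec SP}:\quad \OPT(k)=\min\Big\{\sum_{\tau=0}^T c^\tau(X_\tau)\;:\;X_0,\dots,X_T\in\Phi,\ \sum_{\tau=1}^T|X_\tau\setminus X_{\tau-1}|\le k\Big\}.
\label{det}
\end{equation}
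We call $(X_0,\dots,X_T)$ a \emph{plan}, and the two sums in~(\ref{det}) its \emph{cost} and its \emph{recovery}. We will see that the cost cannot be approximated at all if the bound~$k$ is strict, unless $\mathrm{P}=\mathrm{NP}$. We therefore also consider \emph{$\alpha$-solutions}, that is, plans of cost at most $\OPT(k)$ and recovery at most $\alpha k$. Our algorithms are summarized below, where $0<\varepsilon\le1$. They allow costs of any sign.

\begin{center}
\begin{tabular}{llll}
\hline
Multidigraph & Output & Time & Theorem\\
\hline
layered & $(1+\varepsilon)$-solution & $N^{O(1/\varepsilon)}$ & \ref{tlay}\\
acyclic & $2$-solution & $N^{O(1)}$ & \ref{ttwo}\\
acyclic & optimal plan & $N^{O(\sqrt k)}$ & \ref{texact}\\
acyclic & $(1+\varepsilon)$-solution & $N^{O(\varepsilon^{-1}\log^3(k+1))}$ & \ref{tquasi}\\
arc series-parallel & optimal plan & $O(|A|T^3k^2)$ & \ref{tasp}\\
\hline
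\end{tabular}
\end{center}

The algorithms of~\cite{JKZ23,JKZ24} handle a single recovery. Gupta, Talwar and Wieder~\cite{GTW14} studied multistage problems in which every new element incurs an acquisition cost. They proved logarithmic hardness of approximation for spanning trees and polynomial hardness for perfect matchings. By Theorem~\ref{ttwo}, paths in a DAG admit the ratio~$2$ in their model. Fluschnik et al.~\cite{FNSZ20} gave hardness results and parameterized algorithms for multistage paths in undirected graphs, with a bound on each single change. Chimani et al.~\cite{CTW21} approximated the maximum overlap of consecutive shortest paths, within a ratio that depends on the instance. A bound on the total change was considered for several graph problems in~\cite{H21}. We know of no earlier constant-factor result for~(\ref{det}) in DAGs.

Acyclicity is essential, as a variant of B\"using's reduction~\cite{B12} shows. Take an instance of the NP-complete problem of finding node-disjoint $s_1$-$t_1$ and $s_2$-$t_2$ paths in a digraph, and give its arcs the costs $(c^0_e,c^1_e)=(0,1)$. Add arcs $(s_1,t_1)$ and $(s_2,t_2)$ with costs $(1,0)$, and a new $t_1$-$s_2$ path~$P$ of more than $2\alpha$ arcs with costs $(0,0)$. Let $s=s_1$, $t=t_2$, $T=1$ and $k=2$. A plan of cost~$0$ has recovery~$2$ if $P\subseteq X_0$, and more than $2\alpha$ otherwise. A plan of the first kind exists exactly when the disjoint paths do. So in general digraphs finding an $\alpha$-solution is NP-hard for every constant $\alpha\ge1$.

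From now on $G$ is acyclic. We first show that plans are tilings of a board with rectangles, which lets us adapt methods developed for independent sets of rectangles~\cite{AW13,G21,M21}. We then treat layered, general acyclic and arc series-parallel multidigraphs in turn.

\subsection{Reduction to a tiling problem}

Delete the nodes that lie on no $s$-$t$ path, and number the others topologically, from $s=0$ to $t=n-1$. All intervals below consist of integers. The \emph{board} is the set of \emph{cells} $[0,n-1)\times[0,T+1)$. Cell $(i,\tau)$ lies in column~$i$ and row~$\tau$, and row~$0$ is at the bottom.

An arc $e=(u,v)$ and a nonempty interval of stages $[a,b)$ form a \emph{tile}. It occupies the rectangle $[u,v)\times[a,b)$ and has the cost $\sum_{a\le\tau<b}c^\tau_e$. The tile is \emph{paid} if $a>0$. A \emph{tiling} of a set of cells is a partition of this set into tiles. Its \emph{price} is the number of paid tiles, and its cost is the total cost of all tiles.

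In a tiling of the board, the arcs of the tiles meeting row~$\tau$ form an $s$-$t$ path~$X_\tau$. Every arc of $X_\tau\setminus X_{\tau-1}$ belongs to a tile that starts in row~$\tau$. The tiling thus gives a plan of the same cost, whose recovery is at most the price. Conversely, every plan has a \emph{natural tiling}, with one tile for each arc and each maximal interval of its use. The price of this tiling equals the recovery.

To \emph{split} a tile at height~$h$, $a<h<b$, is to replace $[a,b)$ with $[a,h)$ and $[h,b)$. This preserves the cost and raises the price by one. No vertical counterpart of this operation is available, since a tile represents a single arc.

A \emph{$q$-region} is a nonempty union of at most $q$ disjoint rectangles. A tiling of a $q$-region is \emph{$q$-decomposable} if it consists of one tile, or if it is the union of $q$-decomposable tilings of two disjoint $q$-regions. A geometric dynamic program of the kind used in~\cite{AW13,G21} optimizes over such tilings.

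\begin{lemma}\label{ldp}
A cheapest $q$-decomposable tiling of the board with price at most a given bound can be found in $N^{O(q)}$ time. In particular, an $\alpha$-solution can be found in this time if at most $(\alpha-1)k$ splits make the natural tiling of some optimal plan $q$-decomposable.
\end{lemma}
\begin{proof}
Let $F(R,l)$ be the least cost of a $q$-decomposable tiling of $R$ with price at most~$l$, or $+\infty$ if there is none. It is the minimum of the costs of the single tiles that occupy $R$ and have price at most~$l$, and of the sums $F(R_1,j)+F(R_2,l-j)$, where $0\le j\le l$ and the $q$-regions $R_1,R_2$ partition~$R$. There are $N^{O(q)}$ regions, and no price exceeds~$N$. We process the regions in order of increasing number of cells. For the second statement, use the bound $\lfloor\alpha k\rfloor$.
\end{proof}

The next lemma is our main tool. The choice of the cut in its proof adapts the fences of Mitchell~\cite{M21} and the line-partitioning lemma of G\'alvez et al.~\cite[Lemma~12]{G21}. In those papers a rectangle that is cut is discarded. Here both pieces remain, and we must make sure that they are never cut again.

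\begin{lemma}\label{lonce}
Every tiling of the board can be made $7$-decomposable by splitting each paid tile at most once and splitting no other tile.
\end{lemma}
\begin{proof}
A \emph{jump} of a function $g$ on $[L,L')$ is a number $z$ with $L<z<L'$ and $g(z-1)\ne g(z)$. A \emph{band} is a nonempty set
\[
B=\{(i,\tau): L\le i<L',\ f(i)\le\tau<g(i)\},
\]
where $f\le g$ are integer functions whose numbers of jumps add up to at most six. Every band is a $7$-region. A tile $P\subseteq B$ is \emph{anchored} in~$B$ if, in the columns of~$P$, the band has no cell above~$P$, or it has no cell below~$P$. An anchored tile stays anchored in every smaller band that contains it.

We claim that any tiling of a band can be made $7$-decomposable by splitting only tiles that are not anchored, each at most once. This implies the lemma, because unpaid tiles are anchored in the board. The claim concerns only rectangles and is invariant under horizontal and vertical reflections.

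We use induction on the number of cells. We may assume that there are at least two tiles, and that the first and last columns of~$B$ are nonempty. It suffices to partition $B$ into two bands $B_1$ and $B_2=B\setminus B_1$ such that
\begin{itemize}
\item[$(*)$] every tile meeting both bands is not anchored in~$B$, and one split divides it into a tile anchored in~$B_1$ and a tile anchored in~$B_2$.
\end{itemize}
We say that a tile $[u,v)\times[a,b)$ \emph{crosses}~$z$ if $u<z<v$.

\emph{Case 1: there are at most four jumps.} Let $B_1=[u,v)\times[a,b)$ be a tile with the largest~$a$. No cell of~$B$ lies above it. So $B_2$ is obtained by lowering $g$ to~$a$ on $[u,v)$, which adds at most two jumps. No tile meets both bands.

\emph{Case 2: no tile crosses some $z$, $L<z<L'$.} Let $B_1$ consist of the cells of~$B$ in the columns $i<z$. Again no tile meets both bands.

\emph{Case 3: neither of the above.} One of $f,g$ has at least three jumps. After a reflection, $g$ has jumps $x_1<x_2<x_3$. For $L<z<L'$, let $r(z)$ be the smallest~$a$ and $d(z)$ the largest~$b$ among the tiles crossing~$z$. Then $f(z)\le r(z)<d(z)\le g(z)$.

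Let $x$ minimize $d$ over $[x_1,x_3]$, and put $h=d(x)$. After a left-right reflection, we may assume that $x\le x_2$. Let $y$ be the smallest $z>x$ such that $z=L'$, or $d(z)<h$, or $r(z)\ge h$. Thus
\begin{equation}
f(z)\le r(z)<h\le d(z)\le g(z)\qquad\text{for }x\le z<y.
\label{inside}
\end{equation}
Let $U=\{(i,\tau)\in B: x\le i<y,\ \tau\ge h\}$. There are two possibilities.

(a) Suppose $y=L'$ or $d(y)<h$. Put $B_1=U$. By the choice of~$x$, we have $x<x_3<y$. Since $g\ge h$ on $[x,y)$ and $g$ jumps at~$x_3$, the set $U$ is nonempty. It is a band with a constant lower function. The set $B_2$ is obtained by setting $g=h$ on $[x,y)$. Within $[x,y]$, the new function can jump only at $x$ and~$y$, while the old one jumped at $x_2$ and~$x_3$. So the number of jumps does not increase.

(b) Suppose $y<L'$ and $r(y)\ge h$. Put $B_1=U\cup\{(i,\tau)\in B: i\ge y\}$. This set has the columns $[x,L')$. Its lower function gains at most the jump~$y$, and its upper function loses the jump~$x_1$. The set $B_2$ has the columns $[L,y)$. Its upper function gains at most the jump~$x$ and loses the jump~$x_3$.

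In both cases $(x,h-1)\in B_2$, so $B_1$ and $B_2$ are bands. It remains to check~$(*)$. The tiles crossing~$x$ lie below height~$h$. The tiles crossing~$y$ lie below~$h$ in~(a) and above~$h$ in~(b). In~(a), all these tiles are contained in~$B_2$. In~(b), no tile crosses both $x$ and~$y$; those crossing~$x$ are contained in~$B_2$, and those crossing~$y$ in~$B_1$.

Therefore a tile $P=[u,v)\times[a,b)$ meeting both bands satisfies $x\le u<v\le y$ and $a<h<b$. By~(\ref{inside}), $d(u)>a$ and $r(u)<b$. The tiles that attain $d(u)$ and $r(u)$ cross~$u$, so they differ from~$P$ and meet column~$u$. The first must lie above~$P$ and the second below~$P$. Hence $P$ is not anchored. After splitting $P$ at~$h$, no cell of $B_1$ is below the upper piece, and no cell of $B_2$ is above the lower piece. This proves~$(*)$.
\end{proof}

\subsection{Layered multidigraph}

Here $V$ is a disjoint union of layers $V_0=\{s\},V_1,\dots,V_H=\{t\}$, and each arc leads from some layer to the next one. We first show that repeated recovery is hard already in this class. ETH stands for the Exponential Time Hypothesis.

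\begin{theorem}\label{thard}
For layered multidigraphs with costs in $\{0,1\}$, deciding whether $\OPT(k)=0$ is NP-hard, and W[1]-hard with the parameter~$k$. Under ETH, it cannot be done in $\varphi(k)N^{o(\sqrt k)}$ time for any computable function~$\varphi$.
\end{theorem}
\begin{proof}
In \textsc{Grid Tiling} there are variables $(i,j)$, $1\le i,j\le\kappa$, each with a list of allowed values, which are pairs of integers. We ask for an assignment in which $(i,j)$ agrees with $(i+1,j)$ in the first coordinate and with $(i,j+1)$ in the second. By a polynomial reduction from \textsc{Clique}, this problem is NP-hard and W[1]-hard, and under ETH instances of size~$I$ cannot be solved in $\varphi(\kappa)I^{o(\kappa)}$ time~\cite[Theorem~14.28]{C15}.

Put $T=2\kappa-1$ and consider \emph{positions} $(z,\tau)$, where $2\le z\le2\kappa$ and $0\le\tau\le T$. Variable $(i,j)$ occupies the two positions
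\[
(i+j,\ i-j+\kappa-1)\quad\text{and}\quad(i+j,\ i-j+\kappa).
\]
No position is occupied twice. Two variables occupy some positions $(z,\tau)$ and $(z+1,\tau)$ if and only if they are neighbors in the grid. Fill every other position with its own dummy variable, whose only value is compatible with everything.

For every value of every variable, create a \emph{value arc} with two new end nodes. It costs~$0$ in the stages in which its variable occupies a position. For each stage~$\tau$, create separate \emph{connectors}, which cost~$0$ in stage~$\tau$. They lead from $s$ to the tails of the value arcs of position $(2,\tau)$, from the head of each value arc of $(z,\tau)$ to the tails of the compatible value arcs of $(z+1,\tau)$, and from the heads of the value arcs of $(2\kappa,\tau)$ to~$t$. All other costs are~$1$. The graph is layered, and its $s$-$t$ paths have $4\kappa-1$ arcs. (If there is no such path, the given instance has no solution.)

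Plans of cost~$0$ correspond to choices of a value for each position that are compatible within each stage. Consecutive paths of such a plan share precisely the value arcs of the original variables that get the same value in these two stages. The recovery is therefore $T(4\kappa-1)$ minus the number of original variables whose two values coincide. For $k=T(4\kappa-1)-\kappa^2$, we get $\OPT(k)=0$ if and only if the instance has a solution. Since $k=\Theta(\kappa^2)$, all three claims follow.
\end{proof}

An arbitrarily small relative increase of the recovery removes this hardness. The idea is to apply Lemma~\ref{lonce} to a coarse copy of the optimal plan.

\begin{theorem}\label{tlay}
For $0<\varepsilon\le1$, a $(1+\varepsilon)$-solution to \textsc{Multi Rec SP} in a layered multidigraph can be found in $N^{O(1/\varepsilon)}$ time.
\end{theorem}
\begin{proof}
Let $p=\lceil2/\varepsilon\rceil$. Fix an optimal plan with the natural tiling~$\cP$, and let $v_z(\tau)$ be the node of $X_\tau$ in~$V_z$. If $v_z(\tau)\ne v_z(\tau-1)$, then the arc of $X_\tau$ entering $V_z$ is new. So the functions $v_z$ change at most $k$ times in total.

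For each~$z$, divide the stages into maximal intervals on which $v_z$ is constant. Group these intervals into \emph{periods} of $p$ consecutive intervals each, the last period possibly having fewer. Over all layers, there are at most $k/p$ boundaries between periods.

Define a layered graph~$\widehat G$ with a node $(z,I)$ for each period~$I$ of layer~$z$, and an arc from $(z-1,I)$ to $(z,J)$ whenever $I\cap J\ne\emptyset$. Let $\widehat X_\tau$ be the path through the periods containing~$\tau$. A boundary between periods brings at most two new arcs, so this plan has recovery at most $2k/p\le\varepsilon k$. By Lemma~\ref{lonce}, at most $\varepsilon k$ splits turn its natural tiling into a $7$-decomposable tiling~$\widehat\cP$ of the board of~$\widehat G$.

We copy these splits to~$\cP$. Whenever a tile between layers $z-1$ and~$z$ is split at height~$h$, we split at~$h$ the tile of~$\cP$ between the same layers that meets both rows $h-1$ and~$h$, if there is one. Call the result~$\cP'$.

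For a tile of~$\widehat\cP$ between layers $z-1$ and~$z$ with rows $[a,b)$, let its \emph{stack} consist of the tiles of~$\cP'$ between these layers that meet these rows. Each of $a,b$ is an end of the board, a height of a copied split, or a stage at which $v_{z-1}$ or $v_z$ changes. So the tiles of the stack stay within $[a,b)$, and the stacks partition~$\cP'$. Within a stack, the end nodes change at most $2(p-1)$ times. Adding its tiles from bottom to top shows that it is $(2p-1)$-decomposable.

Suppose that some tiles of~$\widehat\cP$ form a $7$-region~$\widehat R$, and let $R$ be the union of their stacks. Row~$\tau$ of~$\widehat R$ consists of at most seven maximal intervals, each leading from a node $(z,I)$ to a node $(z',I')$ of~$\widehat X_\tau$. Row~$\tau$ of~$R$ consists of the corresponding intervals $[v_z(\tau),v_{z'}(\tau))$. Over all rows, at most $14$ nodes of~$\widehat G$ occur as such ends. Hence two consecutive rows of~$R$ differ only if the rows of~$\widehat R$ differ, which happens at most $14$ times, or if $v_z$ changes inside~$I$ for one of these nodes $(z,I)$, which happens at most $14(p-1)$ times. So $R$ is a union of at most $7(14p+1)\le105p$ disjoint rectangles.

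Replacing tiles with stacks in the decomposition of~$\widehat\cP$ now shows that $\cP'$ is $105p$-decomposable. Lemma~\ref{ldp} completes the proof.
\end{proof}

For $\varepsilon<1/k$, a $(1+\varepsilon)$-solution is optimal. By Theorem~\ref{thard}, the running time thus cannot be improved to $\varphi(1/\varepsilon)N^{O(1)}$, with $\varphi$ computable, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\subsection{General acyclic multidigraph}

\begin{theorem}\label{ttwo}
A $2$-solution to \textsc{Multi Rec SP} in an acyclic multidigraph can be found in polynomial time. Moreover, for nonnegative costs and acquisition costs $\gamma_e\ge0$, $e\in A$, the minimum of $\sum_{\tau=0}^Tc^\tau(X_\tau)+\sum_{\tau=1}^T\gamma(X_\tau\setminus X_{\tau-1})$ over all plans in such a graph can be approximated within the factor~$2$ in polynomial time.
\end{theorem}
\begin{proof}
The first statement follows from Lemmas~\ref{ldp} and~\ref{lonce}. For the second, add $\gamma_e$ to the cost of every paid tile of arc~$e$, and run the same dynamic program with $q=7$ and no bound on the price. The objective value of a plan is at most the modified cost of any tiling that gives it, with equality for the natural tiling. The splits of Lemma~\ref{lonce} at most double the acquisition part of this cost.
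\end{proof}

To reduce the factor~$2$ we let $q$ grow. As in~\cite{AW13,MP15}, we separate a planar graph defined by the unknown solution. The graph~$G$ itself need not be planar.

For a set~$\cS$ of disjoint rectangles, the \emph{contact graph} $\Gamma(\cS)$ has the vertex set~$\cS$. Two rectangles are adjacent if they contain neighboring cells of one row. Drawing each edge between the centers of the rectangles, through their common side, shows that $\Gamma(\cS)$ is planar. We write $\tw$ for treewidth.

Let $Z$ be a set of disjoint rectangles of the board. In each row, the cells not covered by~$Z$ form maximal intervals. Such an interval has a left and a right \emph{bound}, each being a member of~$Z$ or a side of the board. Merge the intervals of consecutive rows that have the same two bounds, and call the resulting rectangles the \emph{gaps} of~$Z$. A rectangle that avoids the members of~$Z$ and meets a gap lies within the columns of this gap.

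There are at most $3|Z|+1$ gaps. Indeed, at most $2|Z|$ gaps start in the same row as one of their bounds from~$Z$, and at most one other gap starts in row~$0$. Directly below every remaining gap, and within its columns, some member of~$Z$ ends. This accounts for at most $|Z|$ gaps.

\begin{lemma}\label{ltw}
Let $\cP$ be a tiling of the board and $\cP^+$ the set of its paid tiles. Then $\cP$ is $q$-decomposable for some $q=O(\tw(\Gamma(\cP^+))+1)$, where the empty graph has treewidth~$0$.
\end{lemma}
\begin{proof}
Let $\Gamma=\Gamma(\cP)$ and $w=\tw(\Gamma)$. We first show that $w=O(\tw(\Gamma(\cP^+))+1)$. A planar graph of treewidth at least $6\kappa$ has a $\kappa\times\kappa$ grid minor~\cite{RST94}. Take such a minor of~$\Gamma$ with $\kappa=\lfloor w/6\rfloor$; we may assume that $\kappa\ge7$. The graph~$\Gamma$ remains planar when a new vertex, drawn below the board, is joined to all unpaid tiles. So the grid vertices whose branch sets contain unpaid tiles lie on one face in some embedding of the grid. The grid is a subdivision of a $3$-connected graph. By Whitney's theorem on unique embeddings, this face is bounded by the perimeter or by a unit square. Take two square subgrids of side $\lfloor(\kappa-3)/2\rfloor$ that avoid the perimeter and are separated by a column. One of them avoids the face and is therefore a minor of~$\Gamma(\cP^+)$. Thus $\tw(\Gamma(\cP^+))\ge\lfloor(\kappa-3)/2\rfloor$, as required.

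It remains to prove that $\cP$ is $(9w+13)$-decomposable. Let $Z\subseteq\cP$. Divide each gap of~$Z$ into \emph{slices} at every height~$h$ such that no tile meets the gap in both rows $h-1$ and~$h$. The tiles meeting one slice are connected in $\Gamma-Z$. So each component of $\Gamma-Z$ covers a union of slices. Call a slice \emph{inner} if it is neither the lowest nor the highest one of its gap. The tiles meeting an inner slice are contained in it. They form a whole component of $\Gamma-Z$, whose neighbors are exactly those bounds of the gap that belong to~$Z$.

Fix a rooted tree decomposition of~$\Gamma$ of width~$w$. For a connected set $K$ of tiles, let $\partial K$ be the set of its neighbors outside~$K$, and $\mathrm{top}(K)$ the highest bag meeting~$K$. Call $K$ \emph{good} if $\partial K\subseteq\mathrm{top}(K)$. We show by induction on~$|K|$ that good sets are $(9w+13)$-decomposable.

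Choose $P\in K\cap\mathrm{top}(K)$ and put $Z=\partial K\cup\{P\}$, so $|Z|\le w+1$. Every component~$K'$ of $K-P$ is good. Indeed, a tile of $\partial K'$ belongs to $\mathrm{top}(K)$ and to a bag meeting~$K'$, and $\mathrm{top}(K')$ lies on the tree path between these bags. So the induction hypothesis applies to~$K'$.

The components of $K-P$ are exactly the components of $\Gamma-Z$ adjacent to~$P$. In each gap they therefore include either all inner slices or none. Start with~$P$, and add one by one the components that are not inner slices. Then add the inner ones, gap by gap and from bottom to top. At every moment the covered set consists of~$P$ and at most three rectangles per gap. This gives at most $1+3(3w+4)=9w+13$ rectangles and completes the induction.

Finally, the components of~$\Gamma$ are good. They are the slices for $Z=\emptyset$, and we combine them from bottom to top.
\end{proof}

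\begin{theorem}\label{texact}
\textsc{Multi Rec SP} in an acyclic multidigraph can be solved exactly in $N^{O(\sqrt k)}$ time.
\end{theorem}
\begin{proof}
The natural tiling of an optimal plan has at most $k$ paid tiles. Their contact graph is planar, so its treewidth is $O(\sqrt k)$ by the grid theorem quoted above. Apply Lemma~\ref{ltw}, and then Lemma~\ref{ldp} with $\alpha=1$.
\end{proof}

This matches the lower bound of Theorem~\ref{thard}. We next show that a few splits make the treewidth polylogarithmic. The argument follows the cheap balanced cuts of Adamaszek and Wiese~\cite{AW13}, arranged so that all cuts are horizontal.

\begin{lemma}\label{lsep}
Let $\cS$ be a set of $p\ge1$ disjoint rectangles of the board, and let $0<\delta\le1/24$. One can make at most $\delta p$ splits and then delete $O(\delta^{-1}\log(p+1))$ rectangles, so that every component of the remaining contact graph has at most $3p/4$ vertices.
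\end{lemma}
\begin{proof}
Put $\lambda=\ln(2p+2)$, $\rho=90\lambda/\delta$ and $\beta=5p\lambda/\rho^2$. There is a set $Z\subseteq\cS$ with $|Z|\le2\rho^2$, each of whose gaps meets at most $\beta$ members of~$\cS$. For $p\le\rho^2$, take $Z=\cS$. Otherwise, include each member independently with probability $\rho^2/p$. The sides of a gap have coordinates of sides of members of~$\cS$ or of the board, so there are at most $(2p+2)^4$ possible gaps. A rectangle meeting more than $\beta$ members avoids all the chosen ones with probability at most $e^{-5\lambda}$. So the condition on the gaps fails with probability at most $1/4$. By Markov's inequality, the bound on~$|Z|$ fails with probability at most $1/2$.

The members of~$Z$ and their gaps partition the board into at most $8\rho^2+1\le9\rho^2$ rectangles, which we call \emph{blocks}. Joining the blocks that share a boundary segment gives a planar graph. Assign each member of~$\cS$ to one block that it meets, and weight each block by the number of members assigned to it. By the planar separator theorem~\cite{LT79}, from a planar graph with $\nu$ weighted vertices one can remove at most $\sqrt{8\nu}$ vertices, so that each component has at most $2/3$ of the total weight. We obtain such a set~$\Sigma$ of at most $9\rho$ blocks.

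For every gap in~$\Sigma$, split the rectangles that extend across its top or bottom side. This takes at most $18\rho\beta=\delta p$ splits and does not affect~$Z$. Delete the members of~$Z$ that belong to~$\Sigma$ or bound a gap in~$\Sigma$. There are at most $18\rho$ of them.

Each remaining rectangle either lies inside a gap from~$\Sigma$ or avoids all blocks of~$\Sigma$. Such a gap contains at most $\beta\le\delta p$ rectangles, and these have no remaining neighbors outside it. Any other component of the contact graph lies within the blocks of one component left by~$\Sigma$. It has at most $2p/3$ unsplit members and at most $2\delta p\le p/12$ pieces of split members.
\end{proof}

\begin{theorem}\label{tquasi}
For $0<\varepsilon\le1$, a $(1+\varepsilon)$-solution to \textsc{Multi Rec SP} in an acyclic multidigraph can be found in $N^{O(\varepsilon^{-1}\log^3(k+1))}$ time.
\end{theorem}
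\begin{proof}
Let $D=\lfloor\log_{4/3}k\rfloor+1$ and $\delta=\varepsilon/(24D)$. Apply Lemma~\ref{lsep} to the paid tiles of the natural tiling of an optimal plan, if there are any, and then recursively to each remaining component. Since $(3/4)^Dk<1$, nothing remains after $D$ levels. The total number of splits is at most $((1+\delta)^D-1)k\le\varepsilon k$.

Perform all these splits in the tiling. Each resulting paid tile was deleted in exactly one recursive call. Splitting does not make pieces of nonadjacent rectangles adjacent. So two adjacent paid tiles were deleted in the same call, or in two calls one of which is an ancestor of the other. Give each call the bag consisting of the tiles deleted in it and in its ancestors. This is a tree decomposition of the contact graph of the paid tiles, of width $O(D\delta^{-1}\log(k+1))=O(\varepsilon^{-1}\log^3(k+1))$. Now apply Lemmas~\ref{ltw} and~\ref{ldp}.
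\end{proof}

In view of Theorem~\ref{tlay}, one might expect a large constant~$q$ to suffice here too. In fact, no constant~$q$ improves on the factor~$2$ of Lemma~\ref{lonce}.

\begin{theorem}\label{ttight}
For every $q\ge1$ and $\varepsilon>0$, there is an acyclic instance with costs in $\{0,1\}$ and $\OPT(k)=0$, in which every $q$-decomposable tiling of the board of cost~$0$ has price greater than $(2-\varepsilon)k$.
\end{theorem}
\begin{proof}
Let $\kappa=16q+1$ and $M=\kappa^2$. Order the vertices $(i,j)$ of the grid $\{0,\dots,\kappa-1\}^2$ by increasing~$i$. For equal~$i$, order them by increasing~$j$ if $i$ is even, and by decreasing~$j$ if $i$ is odd.

Let $D$ and $\lambda$ be large integers. For every word $\omega=((i_1,j_1),\dots,(i_D,j_D))$ of grid vertices, create a separate path of $\lambda$ arcs, called a \emph{bar}. The bar is \emph{alive} in the stages $[\theta,\theta+\kappa^D)$, where $\theta=1+\sum_{l=1}^Dj_l\kappa^{D-l}$. Put $T=2\kappa^D-1$. All bars are alive in stage~$\kappa^D$, and none is alive in stage~$0$. Let $X_\tau$ lead from $s$ to~$t$ through the bars alive in stage~$\tau$, in lexicographic order, using new connecting arcs created for this stage. Set $c^\tau_e=0$ for $e\in X_\tau$ and $c^\tau_e=1$ otherwise.

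This is the only plan of cost~$0$. Let $k$ be its recovery. Then $k=\lambda M^D+k_0$, where $k_0$ does not depend on~$\lambda$. Every tiling of cost~$0$ arises by splits from the natural tiling, in which each arc has one tile. Consider such a tiling that is $q$-decomposable.

The \emph{group} of a word~$\pi$ consists of the bars whose words begin with~$\pi$. We claim that, for each $\pi$ of length less than~$D$, there is a grid vertex~$y$ such that the tiles of all arcs in the group of~$\pi y$ are split. Suppose not, and choose an unsplit tile~$P_y$ in the group of~$\pi y$ for every~$y$. Descend the decomposition, always into a part with at least half of the current chosen tiles. We reach a $q$-region~$R$, which is a union of tiles, such that $Y=\{y:P_y\subseteq R\}$ satisfies $M/3\le|Y|\le2M/3$.

Let $y,y'$ be neighbors in the grid. There is a row that meets $P_y$ and $P_{y'}$ but no bar of the groups strictly between those of $\pi y$ and~$\pi y'$. If $y,y'$ are consecutive in the order, take row~$\kappa^D$. Otherwise they are $(i,j)$ and $(i+1,j)$, and the second coordinates of the vertices between them are all greater than~$j$ or all smaller than~$j$. In the first case the bars in between start later than both tiles, and we take the later of the first rows of $P_y$ and~$P_{y'}$. In the second case they end earlier, and we take the earlier of the last rows.

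If exactly one of $y,y'$ is in~$Y$, then in this row $R$ has a vertical boundary at a node of the group of $\pi y$ or of~$\pi y'$. The vertical boundaries of~$R$ occur at no more than $2q$ nodes, and the grid has maximum degree four. So at most $8q<\kappa/2$ grid edges leave~$Y$. Then more than half of the grid rows and more than half of the grid columns lie entirely inside or entirely outside~$Y$. As rows and columns intersect, they all lie on the same side. The other side has fewer than $M/4$ vertices, a contradiction.

By the claim and induction over the prefixes, the fraction of bar arcs with unsplit tiles is at most $(1-1/M)^D$. The price is thus at least $k+\lambda M^D\big(1-(1-1/M)^D\big)$. Choosing first $D$ and then $\lambda$ large enough makes it greater than $(2-\varepsilon)k$.
\end{proof}

Theorem~\ref{ttight} limits only the method of Lemma~\ref{ldp}. We leave open whether another polynomial algorithm finds $\alpha$-solutions in all DAGs for some $\alpha<2$.

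\subsection{Arc series-parallel multidigraph (ASP)}

In an ASP multidigraph no extra recovery is needed. We extend the two-stage algorithm of~\cite{B12,JKZ23} to intervals of stages. The binary decomposition tree of~$G$ has $O(|A|)$ nodes and can be built in linear time~\cite{VTL82}. Each node~$\sigma$ represents a two-terminal subgraph~$G_\sigma$. This subgraph is a single arc if $\sigma$ is a leaf. Otherwise it is the series or parallel composition of the subgraphs of the children $\sigma_1$ and~$\sigma_2$.

For $0\le a<b\le T+1$ and $0\le l\le k$, let $F_\sigma[a,b,l]$ be the minimum of $\sum_{a\le\tau<b}c^\tau(X_\tau)$ over the sequences of source-sink paths $X_a,\dots,X_{b-1}$ in~$G_\sigma$ that satisfy
\begin{equation}
\chi_a|X_a|+\sum_{a<\tau<b}|X_\tau\setminus X_{\tau-1}|\le l.
\label{aspb}
\end{equation}
Here $\chi_0=0$ and $\chi_a=1$ for $a>0$. For a leaf with arc~$e$, the value is $\sum_{a\le\tau<b}c^\tau_e$ if $l\ge\chi_a$, and $+\infty$ otherwise. For a series composition we compute
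\begin{equation}
F_\sigma[a,b,l]=\min_{0\le j\le l}\big\{F_{\sigma_1}[a,b,j]+F_{\sigma_2}[a,b,l-j]\big\},
\label{ser}
\end{equation}
and for a parallel composition
\begin{equation}
F_\sigma[a,b,l]=\min\Big\{F_{\sigma_1}[a,b,l],\ F_{\sigma_2}[a,b,l],\ \min_{\substack{a<h<b\\0\le j\le l}}\big\{F_\sigma[a,h,j]+F_\sigma[h,b,l-j]\big\}\Big\}.
\label{par}
\end{equation}
We process the tree from the leaves upwards, and the entries of each node in order of increasing $b-a$. At the root, $F_\sigma[0,T+1,k]=\OPT(k)$, and a plan is obtained by backtracking.

\begin{theorem}\label{tasp}
\textsc{Multi Rec SP} in an ASP multidigraph can be solved exactly in $O(|A|T^3k^2)$ time.
\end{theorem}
\begin{proof}
In a series composition, each path is a concatenation of independently chosen paths of $G_{\sigma_1}$ and~$G_{\sigma_2}$. Both the cost and the left-hand side of~(\ref{aspb}) are sums over the two parts. This proves~(\ref{ser}).

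Consider a parallel composition. Every finite term in~(\ref{par}) is the cost of a sequence satisfying~(\ref{aspb}), because $|X_h\setminus X_{h-1}|\le|X_h|$. Conversely, take an optimal sequence. If it stays in one of the two subgraphs, one of the first two terms accounts for it. Otherwise, some $X_{h-1}$ and $X_h$ lie in different subgraphs, so $|X_h\setminus X_{h-1}|=|X_h|$. The left-hand side of~(\ref{aspb}) for $[a,b)$ is then the sum of those for $[a,h)$ and $[h,b)$, and the last term accounts for the sequence.

There are $O(|A|T^2k)$ entries, and each takes $O(Tk)$ time.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AW13} A.~Adamaszek, A.~Wiese. Approximation schemes for maximum weight independent set of rectangles. \emph{Proc. FOCS}, 2013.
\bibitem{B12} C.~B\"using. Recoverable robust shortest path problems. \emph{Networks} 59 (2012), 181--189.
\bibitem{CTW21} M.~Chimani, N.~Troost, T.~Wiedera. A general approach to approximate multistage subgraph problems. arXiv:2107.02581.
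\bibitem{C15} M.~Cygan, F.~V.~Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{FNSZ20} T.~Fluschnik, R.~Niedermeier, C.~Schubert, P.~Zschoche. Multistage $s$-$t$ path: confronting similarity with dissimilarity. arXiv:2002.07569.
\bibitem{G21} W.~G\'alvez, A.~Khan, M.~Mari, T.~M\"omke, M.~Reddy, A.~Wiese. A $(2+\varepsilon)$-approximation algorithm for maximum independent set of rectangles. arXiv:2106.00623.
\bibitem{GTW14} A.~Gupta, K.~Talwar, U.~Wieder. Changing bases: multistage optimization for matroids and matchings. \emph{Proc. ICALP}, 2014. arXiv:1404.3768.
\bibitem{H21} K.~Heeger, A.-S.~Himmel, F.~Kammer, R.~Niedermeier, M.~Renken, A.~Sajenko. Multistage graph problems on a global budget. \emph{Theoretical Computer Science} 868 (2021), 46--64.
\bibitem{JKZ23} M.~Jackiewicz, A.~Kasperski, P.~Zieli\'nski. Solving the recoverable robust shortest path problem in DAGs. arXiv:2309.02816.
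\bibitem{JKZ24} M.~Jackiewicz, A.~Kasperski, P.~Zieli\'nski. Recoverable robust shortest path problem under interval budgeted uncertainty representations. arXiv:2401.05715.
\bibitem{LT79} R.~J.~Lipton, R.~E.~Tarjan. A separator theorem for planar graphs. \emph{SIAM Journal on Applied Mathematics} 36 (1979), 177--189.
\bibitem{MP15} D.~Marx, M.~Pilipczuk. Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. \emph{Proc. ESA}, 2015.
\bibitem{M21} J.~S.~B.~Mitchell. Approximating maximum independent set for rectangles in the plane. \emph{Proc. FOCS}, 2021.
\bibitem{RST94} N.~Robertson, P.~Seymour, R.~Thomas. Quickly excluding a planar graph. \emph{Journal of Combinatorial Theory, Series B} 62 (1994), 323--348.
\bibitem{VTL82} J.~Valdes, R.~E.~Tarjan, E.~L.~Lawler. The recognition of series parallel digraphs. \emph{SIAM Journal on Computing} 11 (1982), 298--313.
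\end{thebibliography}

\end{document}
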